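# Universal Linear Sequence Models with Non Commutative Blocks of Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the smallest block size for which block diagonal linear controlled differential equations are as expressive as dense ones. Existing universality theorems for these sequence models let the block size tend to infinity. We prove that a single layer of $2\times2$ blocks, followed by a shallow readout network, is universal on inputs of bounded total variation, uniformly in the number of tokens. The blocks may be drawn at random and never trained. The result rests on a uniqueness theorem: a $2\times2$ matrix valued frequency response determines the whole signature of a path of finite length, with no further regularity assumption. We obtain a dichotomy for blocks taken from any matrix Lie algebra. If the algebra is not solvable, one layer is universal. If it is solvable, as in real or complex diagonal models, no fixed depth is universal at any width. We also give an explicit, exponentially large, bound on the number of blocks, and we show that polynomial readouts of bounded degree do not suffice.

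## I. Introduction

Many sequence models that can be evaluated in parallel over time are linear recurrences whose transition matrices depend on the input [1]. Their common continuous time form is a linear controlled differential equation (CDE) [2]. Dense transitions are expensive, so implementations impose structure. Diagonal transitions are the cheapest choice, but they commute. Block diagonal transitions restore non commutativity at a small cost, and small blocks already improve on diagonal ones in experiments [3]–[5]. Path development layers likewise use a fixed matrix group [6]. It is natural to ask how large the blocks must be.

The available universality theorems let the matrices grow. Dense linear CDEs are treated in [2]. Block diagonal ones are shown to be universal in [4] when the largest block size tends to infinity, and the results of [6], [7] use unitary matrices of all sizes. These proofs use linear readouts to recover the *signature* of the input, its collection of iterated integrals [8]. That route is closed for a fixed size $b$, because $b\times b$ matrices satisfy polynomial identities [9]. These works thus leave open whether a layer of bounded blocks, however wide, loses information that no readout can restore.

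Partial answers are known for restricted inputs. When the number of tokens is fixed, or when the inputs share a clock and a modulus of continuity, a diagonal recurrence can store the input and a nonlinear readout does the rest [10], [11]. Unlike dense models, these constructions are not uniform over inputs of bounded total variation. A fixed matrix group is known to detect a path whose direction is sufficiently regular [8], [12], or a planar path whose direction obeys a local angle condition [13]. The Brodskii–Kisilevskii theorem gives uniqueness when the solution is assumed to have maximal exponential growth [14]. General $C^1$ curves are treated in [15], but with matrices that depend arbitrarily on position.

We settle the question for all inputs of finite length. Our first two contributions are the following.

**(C1)** The responses of $2\times2$ blocks determine the response of every dense linear CDE (Theorem 1).

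**(C2)** One layer of random blocks from any matrix Lie algebra that is not solvable, followed by a shallow network, is universal (Theorem 2). This covers real $2\times2$ blocks and diagonal quaternion recurrences.

To prove (C1) we continue the frequency response to complex frequencies and use its growth rate as a distance between times. A determinant identity in dimension two makes this distance a tree metric. Unitarity at real frequencies forces it to dominate the Euclidean distance along the input. The ingredients have classical sources. Height functions and hyperbolic developments come from [8], the monotone mean that we use goes back to Ahlfors [16], and trees arise as limits of $SL_2$ representations in [17]. To our knowledge their combination, and the resulting theorem for arbitrary paths of finite length, are new. The argument can also be made effective.

**(C3)** An explicit number of blocks, independent of the number of tokens and of the size of the target, emulates every norm preserving dense model to a given accuracy (Theorem 3).

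Finally, we show that the hypotheses in (C2) are needed.

**(C4)** Blocks from a solvable Lie algebra are not universal at any fixed depth, even with gates, biases and arbitrary readouts (Theorem 4).

**(C5)** One layer of bounded blocks is not universal with polynomial readouts of bounded degree (Theorem 5).

Contribution (C4) adapts the solvability obstruction known for diagonal models [18], [19]. Contribution (C5) shows that the growing blocks in [4] are unavoidable for a linear readout.

## II. Block Diagonal Sequence Models

Fix $d\geq2$ and $R>0$. Let $\mathcal X_R$ be the set of continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$ and length at most $R$, equipped with the uniform norm. Vector norms are Euclidean and matrix norms are operator norms.

A real linear map $A$ from $\mathbb R^d$ to complex square matrices defines the linear CDE
$$dM_t=A(dx_t)M_t,\qquad M_0=I. \tag{1}$$
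We call $M_A(x)=M_1$ the *transition* of $x$. A sequence of tokens $v_1,\dots,v_T$ is identified with the polygon that has these increments, and then
$$M_A(x)=e^{A(v_T)}\cdots e^{A(v_1)}.$$
Thus $\mathcal X_R$ contains the sequences with $\sum_j|v_j|\leq R$ for every $T$.

We use two elementary properties of (1). Suppose that $\|A(v)\|\leq\Lambda|v|$. The $k$th term of the Picard series has norm at most $(\Lambda R)^k/k!$, so $M_A(x)$ is an entire function of the matrices $A(e_1),\dots,A(e_d)$. Next, let $M^x_{s,t}$ be the transition of $x$ over $[s,t]$. Then
$$M_A(x)-M_A(y)=\int_0^1M^x_{t,1}\,A(dx_t-dy_t)\,M^y_{0,t},$$
and integration by parts gives, for $x,y\in\mathcal X_R$,
$$\|M_A(x)-M_A(y)\|\leq\Lambda(1+2\Lambda R)e^{2\Lambda R}\|x-y\|_\infty. \tag{2}$$

**Definition 1 (Universality).** Two paths are *equivalent*, written $x\sim y$, if $M_A(x)=M_A(y)$ for all $A$ of all sizes. A function $f:\mathcal X_R\to\mathbb R$ is *admissible* if it is continuous and constant on equivalence classes. A class of models is *universal* if every admissible function is a uniform limit of its members on $\mathcal X_R$.

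By (2), every dense linear CDE with a continuous readout is admissible, and so is every uniform limit of such models. A universal class therefore matches everything that dense models can approximate. Equivalence is the same as equality of signatures. By [8], it means that the paths agree up to reparametrization and retraced excursions, but our proofs do not use this description.

**Definition 2 (Block layer).** Let $\mathfrak g$ be a real Lie algebra of complex $b\times b$ matrices, that is, a real subspace closed under commutators. A *$\mathfrak g$-layer* with $N$ blocks consists of linear maps $A_j:\mathbb R^d\to\mathfrak g$ and initial vectors $h_j\in\mathbb R^b$. Its final state is
$$\Phi_N(x)=\big(M_{A_1}(x)h_1,\dots,M_{A_N}(x)h_N\big).$$
A *shallow readout* is a ReLU network with one hidden layer, applied to the real and imaginary parts of this state.

Recall that $\mathfrak g$ is *solvable* if repeatedly replacing it by the span of its commutators leads to zero.

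**Example 1.** The solvable algebras $\mathbb R$ and $\mathbb C$, with $b=1$, give diagonal models. The algebra $\mathbb R^{b\times b}$ gives the block diagonal models of [4]. It is not solvable when $b\geq2$.

**Example 2.** The algebra $\mathfrak{su}(2)$ of traceless skew-Hermitian $2\times2$ matrices is not solvable. It is isomorphic to the imaginary quaternions, so an $\mathfrak{su}(2)$-layer is a diagonal, norm preserving quaternion recurrence.

**Remark 1.** Polygons are dense in $\mathcal X_R$. For continuous models and targets, an approximation that is uniform in the number of tokens therefore extends to all of $\mathcal X_R$. Irregular paths must be handled even if only discrete sequences are of interest.

## III. Spectral Representations of Input Paths

For $v\in\mathbb R^3$ let
$$\sigma(v)=\begin{pmatrix}v_3&v_1-iv_2\\ v_1+iv_2&-v_3\end{pmatrix}.$$
This matrix is Hermitian with eigenvalues $\pm|v|$.

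**Definition 3 (Frequency response).** For $P\in\mathbb R^{3\times d}$ and $z\in\mathbb C$, the *frequency response* $\hat x_P(z)$ is the transition $M_A(x)$ for $A(v)=iz\,\sigma(Pv)$.

At a real frequency, this is the transition of one $\mathfrak{su}(2)$ block. Our central result states that these responses lose no information.

**Theorem 1 (Spectral uniqueness).** Let $x,y\in\mathcal X_R$. The following holds for almost every $P\in\mathbb R^{3\times d}$, and for every injective $P$ when $d\leq3$. If $\hat x_P=\hat y_P$ on a set of frequencies with a finite accumulation point, then $x\sim y$.

*Proof.* See Appendix B-A. ∎

The exceptional set of projections may depend on $x$ and $y$. This causes no difficulty, since a layer can use many projections. The theorem extends to every algebra that is not solvable.

**Corollary 1.** Suppose that $\mathfrak g$ is not solvable. If $M_A(x)=M_A(y)$ for all linear $A:\mathbb R^d\to\mathfrak g$, then $x\sim y$.

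*Proof.* See Appendix B-B. ∎

**Remark 2.** There is no conflict with the polynomial identities of $2\times2$ matrices. Those identities say that the linear map from tensor series to $2\times2$ responses has a nonzero kernel. Theorem 1 says that the difference of two distinct signatures of paths of finite length never lies in that kernel.

## IV. Universality Theorems

We now turn uniqueness into approximation.

**Theorem 2.** Suppose that $\mathfrak g$ is not solvable. Draw $(A_j,h_j)$, $j\geq1$, independently from any fixed distribution with a density on $\mathfrak g^d\times\mathbb R^b$. Almost surely, the following holds simultaneously for all $R>0$, all admissible $f$ and all $\varepsilon>0$. There exist $N$ and a shallow readout $\psi$ such that
$$\sup_{x\in\mathcal X_R}\big|f(x)-\psi(\Phi_N(x))\big|<\varepsilon .$$

*Proof.* See Appendix B-C. ∎

Only the number of blocks and the readout depend on the target. A path stopped at time $t$ is again in $\mathcal X_R$, so the same readout is accurate at all intermediate times.

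For norm preserving targets we can bound the number of blocks.

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $d$, $R$ and $\varepsilon\in(0,1]$, there is an $\mathfrak{su}(2)$-layer with at most $\exp(C(d/\varepsilon)^{10})$ blocks that serves all targets of the form
$$f(x)=\operatorname{Re}\,c^*M_B(x)h.$$
Here $B$ takes skew-Hermitian values of any size, $\|B(v)\|\leq\Lambda|v|$ with $\Lambda>0$, and $c,h$ are unit vectors. Each such $f$ is approximated on $\mathcal X_R$ by a shallow readout of this layer with error at most $40\varepsilon(\Lambda R+\Lambda^2R^2)$.

*Proof.* See Appendix B-D. ∎

### A. Limits of Solvable Blocks and Polynomial Readouts

For the converse of Theorem 2 we allow a much larger class of models.

**Definition 4 (Gated network).** A *gated $\mathfrak g$-network* of depth $L$ has $L$ layers, each with finitely many blocks. A block in layer $\ell$ has a fixed initial state in $\mathbb C^b$ and evolves by
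$$dh_t=A(\xi_t;dx_t)\,h_t+B(\xi_t;dx_t).$$
The vector $\xi_t$ collects $x_t$ and the states of all earlier layers. The maps $A$ and $B$ take values in $\mathfrak g$ and $\mathbb C^b$, respectively. They are continuous, and linear in their second argument. The output is an arbitrary function of $x_1$ and all final states.

By the chain rule, this includes layers driven by $C^1$ functions of earlier states.

**Theorem 4.** Suppose that $\mathfrak g$ is solvable. For all $L$ and $R$ there is an admissible $f:\mathcal X_R\to[-1,1]$ such that every gated $\mathfrak g$-network of depth $L$ has uniform error at least $1$. The function $f$ can be taken to depend only on one real $2\times2$ transition.

*Proof.* See Appendix B-E. ∎

**Corollary 2.** For every $L\geq1$, gated $\mathfrak g$-networks of depth $L$ are universal if and only if $\mathfrak g$ is not solvable. In particular, over both $\mathbb R$ and $\mathbb C$, the smallest universal block size is two at every depth.

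*Proof.* Combine Theorems 2 and 4. ∎

**Remark 3.** For continuous readouts, Theorem 4 remains true if the network also receives time as an input channel (see Appendix B-E). The restrictions on the inputs in [10], [11] therefore cannot be replaced by a bound on total variation.

Our last theorem concerns the readout.

**Theorem 5.** For all $b,p\geq1$ and $R>0$ there is an admissible $f:\mathcal X_R\to[-1,1]$ with the following property. Every block layer with blocks of size $b$, followed by a real polynomial of degree at most $p$, has uniform error at least $1$.

*Proof.* See Appendix B-F. ∎

## V. Discussion and Conclusions

We have shown that the smallest non commutative blocks already match the approximation power of dense linear CDEs, provided that the readout is a nonlinear network. For blocks from a matrix Lie algebra, solvability is the only obstruction. Replacing the complex entries of a diagonal recurrence by quaternions thus gives, in one layer, a universality that no fixed number of complex diagonal layers has.

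These results concern expressivity in exact arithmetic on inputs of bounded length. They do not address training, and they do not bound the size or conditioning of the readout. The width in Theorem 3 is far too large for practical use. We do not know whether a width polynomial in $1/\varepsilon$ is possible with blocks of bounded size.

## Appendix A. Auxiliary Results

We say that a pseudometric $D$ has *defect* $\delta$ if, for any four points,
$$D(t_1,t_3)+D(t_2,t_4)\leq\max\{D(t_1,t_2)+D(t_3,t_4),\ D(t_1,t_4)+D(t_2,t_3)\}+\delta. \tag{3}$$

### A. Growth of the Frequency Response

In this subsection $\gamma:[0,1]\to\mathbb R^3$ is 1-Lipschitz. Let $G_t(z)$ solve $dG_t=iz\,\sigma(d\gamma_t)G_t$ with $G_0=I$. It is entire in $z$, and it has determinant one because $\sigma$ is traceless. Put
$$u_{s,t}(z)=\log\|G_t(z)G_s(z)^{-1}\|.$$

**Lemma 1.** For fixed $z$, the function $(s,t)\mapsto u_{s,t}(z)$ is a pseudometric with defect $\log2$. For fixed $s,t$, it is continuous and subharmonic in $z$, and
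$$0\leq u_{s,t}(z)\leq|t-s|\,|\operatorname{Im}z|,\qquad \lim_{y\downarrow0}\frac{u_{s,t}(iy)}{y}=|\gamma_t-\gamma_s|. \tag{4}$$

*Proof.* Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For $g,g'\in SL_2(\mathbb C)$ we have $Jg'^{\top}=g'^{-1}J$. Hence $\det(g^\top a,g'^{\top}a')=a^\top gg'^{-1}Ja'$, and
$$\|gg'^{-1}\|=\max_{|a|=|a'|=1}|\det(g^\top a,g'^{\top}a')|. \tag{5}$$
This quantity is symmetric in $g,g'$. It is at least one because the determinant is one. Submultiplicativity gives the triangle inequality for its logarithm.

Given $g_1,\dots,g_4$, write $n_{ij}=\|g_ig_j^{-1}\|$. Choose vectors $w_j=g_j^\top a_j$ that attain (5) for the pairs $(1,3)$ and $(2,4)$. Any four vectors in $\mathbb C^2$ satisfy the Plücker identity
$$\det(w_1,w_3)\det(w_2,w_4)=\det(w_1,w_2)\det(w_3,w_4)+\det(w_1,w_4)\det(w_2,w_3).$$
It follows that $n_{13}n_{24}\leq n_{12}n_{34}+n_{14}n_{23}$. Taking logarithms gives (3) with $\delta=\log2$.

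The function $u_{s,t}$ is continuous and is a supremum of logarithms of moduli of entire functions, so it is subharmonic. If $\dot w=iz\sigma(\dot\gamma)w$, then $\frac{d}{dt}|w|^2\leq2|\operatorname{Im}z|\,|w|^2$, because $\sigma(\dot\gamma)$ is Hermitian of norm at most one. This gives the upper bound in (4). Finally,
$$G_t(iy)G_s(iy)^{-1}=I-y\,\sigma(\gamma_t-\gamma_s)+O(y^2)$$
has norm $1+y|\gamma_t-\gamma_s|+O(y^2)$. ∎

Let $\nu$ be the probability measure $\frac2\pi\sin^2\theta\,d\theta$ on $(0,\pi)$, and define
$$m_{s,t}(r)=\int_0^\pi\frac{u_{s,t}(re^{i\theta})}{r\sin\theta}\,d\nu(\theta),\qquad \kappa(q)=\frac{1+q}{(1-q)^3}.$$
The next lemma is a form of the Phragmén–Lindelöf principle [16].

**Lemma 2.** The function $m_{s,t}$ is nondecreasing, and
$$|\gamma_t-\gamma_s|\leq m_{s,t}(r)\leq|t-s|. \tag{6}$$
Moreover, if $\operatorname{Im}z>0$ and $|z|<r$, then
$$\frac{u_{s,t}(z)}{\operatorname{Im}z}\leq\kappa(|z|/r)\,m_{s,t}(r). \tag{7}$$

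*Proof.* Drop the subscripts and let $c_k=\frac2\pi\int_0^\pi u(re^{i\theta})\sin k\theta\,d\theta$. Then $c_1=r\,m(r)$. Since $u\geq0$ and $|\sin k\theta|\leq k\sin\theta$, we have $|c_k|\leq kc_1$.

Extend the values of $u$ on the upper semicircle of radius $r$ to an odd function on the circle. Its Poisson integral vanishes on the real diameter, as does $u$ by (4). The maximum principle on the half disc gives, for $0<q<1$ and $0<\theta<\pi$,
$$u(qre^{i\theta})\leq\sum_{k\geq1}c_kq^k\sin k\theta\leq c_1q\sin\theta\sum_{k\geq1}k^2q^{k-1}.$$
The last series equals $\kappa(q)$, which proves (7). Integrating the first inequality against $\sin\theta$ gives $m(qr)\leq m(r)$. Setting $z=iy$ in (7) and letting $y\downarrow0$ gives the lower bound in (6). The upper bound follows from (4). ∎

### B. Height Functions

**Lemma 3.** Let $D$ be a pseudometric on $[0,1]$ with defect $\delta$ and $D(s,t)\leq|t-s|$. Put $H(t)=D(0,t)$. For all $s\leq t$ and all integers $n\geq1$,
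$$D(s,t)\leq H(s)+H(t)-2\min_{[s,t]}H+n\delta+\frac1n. \tag{8}$$

*Proof.* Let $p(s,t)=H(s)+H(t)-D(s,t)$. Applied to the points $s,r,t,0$, inequality (3) reads
$$p(s,t)\geq\min\{p(s,r),p(r,t)\}-\delta.$$
Divide $[s,t]$ into $n$ equal intervals. At the two endpoints of each interval, $p$ is at least $2\min_{[s,t]}H-1/n$. Applying the displayed inequality $n-1$ times gives (8). ∎

Given a continuous function $H$, we call two times $s\leq t$ *matched* if $H(s)=H(t)=\min_{[s,t]}H$. The following lemma is a quantitative version of the fact that the tree-like paths of [8] have trivial transitions.

**Lemma 4.** Let $\gamma:[0,\ell]\to\mathbb R^d$ be 1-Lipschitz. Let $H\geq0$ be continuous with $H(0)=H(\ell)=0$. Suppose that $\varepsilon>0$ and that $|\gamma_t-\gamma_s|\leq\varepsilon$ for all matched $s,t$. If $B$ takes skew-Hermitian values and $\|B(v)\|\leq\Lambda|v|$, then
$$\|M_B(\gamma)-I\|\leq2\Lambda\varepsilon+9\Lambda^2\varepsilon\ell .$$

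*Proof.* All transitions of $B$ are unitary. If $\ell<2\varepsilon$, then $\|M_B(\gamma)-I\|\leq\Lambda\ell\leq2\Lambda\varepsilon$.

Otherwise the matched pairs with $t-s\geq2\varepsilon$ form a compact set containing $(0,\ell)$. Choose one that minimizes $t-s$. We claim that $t-s\leq4\varepsilon$.

If $H(r)=H(s)$ for some $r\in(s,t)$, then $(s,r)$ and $(r,t)$ are matched. By minimality both are shorter than $2\varepsilon$, and the claim follows. Suppose instead that $H>H(s)$ on $(s,t)$ and that $t-s>2\varepsilon$. Take a closed interval of length $2\varepsilon$ inside $(s,t)$, and let $c>H(s)$ be the minimum of $H$ on it. The component of $\{H\geq c\}$ containing this interval lies in $(s,t)$ and has matched endpoints. This contradicts minimality and proves the claim.

Now replace $\gamma$ on $[s,t]$ by the chord from $\gamma_s$ to $\gamma_t$, traversed in time $\varepsilon$. Give $H$ the constant value $H(s)$ there. The new path is 1-Lipschitz, and its time interval is shorter by at least $\varepsilon$.

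The hypothesis is preserved. Matching between retained times is unchanged, and two points of the chord are within $\varepsilon$ of each other. A retained time that is matched to a time on the chord was matched to both $s$ and $t$, so the required bound follows by convexity.

The transitions of the removed arc and of the chord both equal $I+B(\gamma_t-\gamma_s)$ plus a remainder. Iterating (1) twice and using unitarity bounds these remainders by $\Lambda^2(4\varepsilon)^2/2$ and $\Lambda^2\varepsilon^2/2$. The replacement therefore changes $M_B(\gamma)$ by at most $9\Lambda^2\varepsilon^2$. After at most $\ell/\varepsilon$ replacements we reach the first case. ∎

### C. Projections and Readouts

Let $\gamma:[0,1]\to\mathbb R^d$ be 1-Lipschitz. We call $P$ *$(\eta,\varepsilon)$-faithful* for $\gamma$ if $|P(\gamma_t-\gamma_s)|\leq\eta$ implies $|\gamma_t-\gamma_s|\leq\varepsilon$. Let $\mathcal Q$ be the cube of $3\times d$ matrices whose entries have modulus at most $(3d)^{-1/2}$. Its elements have Frobenius norm at most one.

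**Lemma 5.** Let $\varepsilon\in(0,1]$ and let $k>512d^3/\varepsilon^3$ be an integer. A uniformly random $P\in\mathcal Q$ is $(1/k,\varepsilon)$-faithful outside an event of probability at most $512d^3/(k\varepsilon^3)$. Consequently, almost every $P\in\mathbb R^{3\times d}$ is injective on the image of $\gamma$.

*Proof.* A nonzero vector $v$ has a coordinate of modulus at least $|v|/\sqrt d$. Conditioning on the other columns of $P$ and using the independence of the three rows gives
$$\Pr(|Pv|\leq\eta)\leq(2d\eta/|v|)^3.$$
If faithfulness fails at $s,t$, round both times to the nearest multiple of $1/k$. The resulting increment $v$ satisfies $|v|\geq\varepsilon/2$ and $|Pv|\leq2/k$. There are at most $k^2$ pairs of distinct grid points, so the probability is at most $k^2(8d/(k\varepsilon))^3$.

For the last assertion, let $k\to\infty$, take a union over $\varepsilon=1,1/2,1/3,\dots$, and note that injectivity is unchanged by scaling $P$. ∎

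**Lemma 6.** Let $K$ be a compact metric space, and let $\Phi:K\to\mathbb R^n$ and $f:K\to\mathbb R$ be continuous. Suppose that $\Phi(x)=\Phi(y)$ implies $|f(x)-f(y)|<\varepsilon$. Then some shallow readout $\psi$ satisfies $\max_K|f-\psi\circ\Phi|<\varepsilon$.

*Proof.* By compactness there are $\varepsilon'<\varepsilon$ and $\eta>0$ such that $|\Phi(x)-\Phi(y)|<\eta$ implies $|f(x)-f(y)|\leq\varepsilon'$. Cover $\Phi(K)$ by finitely many open balls of radius $\eta$ with centers $\Phi(x^j)$, and take a subordinate partition of unity $\chi_j$. The continuous readout $\sum_jf(x^j)\chi_j$ has error at most $\varepsilon'$. ReLU networks with one hidden layer are dense in the continuous functions on any compact subset of $\mathbb R^n$ [20], which completes the proof. ∎

We apply Lemma 6 to the set $K_R$ of $R$-Lipschitz paths in $\mathcal X_R$, which is compact by the Arzelà–Ascoli theorem. Every path in $\mathcal X_R$ is equivalent to its constant speed parametrization in $K_R$. For admissible targets and block layers, approximation on $K_R$ is therefore the same as approximation on $\mathcal X_R$.

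## Appendix B. Proofs of the Theorems

### A. Proof of Theorem 1

Let $\gamma$ be the path $x$ followed by the reversal of $y$, translated so that the result is continuous. Then
$$M_A(\gamma)=M_A(y)^{-1}M_A(x)\quad\text{for all }A. \tag{9}$$
After rescaling space and reparametrizing, we may assume that $\gamma$ is 1-Lipschitz on $[0,1]$. Let $P$ be injective on the image of $\gamma$. By Lemma 5, this covers all the projections in the statement. After rescaling frequencies, we may assume that $\|P\|\leq1$.

Apply Lemmas 1 and 2 to $P\gamma$. By the hypothesis and the identity theorem, $G_1(z)=I$ for all $z$. Define
$$\tau(s,t)=\lim_{r\to\infty}m_{s,t}(r).$$
This is a limit of averages of pseudometrics, hence a pseudometric. It satisfies $\tau(0,1)=0$ and, by (6),
$$|P(\gamma_t-\gamma_s)|\leq\tau(s,t)\leq|t-s|.$$

Letting $r\to\infty$ in (7) shows that $\tau(s,t)-u_{s,t}(z)/\operatorname{Im}z$ is nonnegative in the upper half plane. Its $\nu$-mean on the semicircle of radius $r$ is $\tau(s,t)-m_{s,t}(r)$, which tends to zero. Therefore
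$$\frac{u_{s,t}(re^{i\theta})}{r\sin\theta}\longrightarrow\tau(s,t)\quad\text{in }L^1(\nu).$$
Divide inequality (3) for $u$ by $r\sin\theta$. All six distances converge in $L^1(\nu)$, and the term $\log2/(r\sin\theta)$ tends to zero in $L^1(\nu)$. Hence $\tau$ has defect zero.

The function $H(t)=\tau(0,t)$ is continuous and nonnegative, and $H(0)=H(1)=0$. Lemma 3 with $n\to\infty$ gives
$$|P(\gamma_t-\gamma_s)|\leq H(s)+H(t)-2\min_{[s,t]}H.$$
For matched times the right side vanishes, and injectivity gives $\gamma_s=\gamma_t$. Lemma 4 thus applies with every $\varepsilon>0$. We conclude that $M_B(\gamma)=I$ for every $B$ with skew-Hermitian values.

An arbitrary $A$ can be written as $B+iB'$, where $B$ and $B'$ have skew-Hermitian values. The entire function $\zeta\mapsto M_{B+\zeta B'}(\gamma)$ equals $I$ for real $\zeta$, and so also for $\zeta=i$. By (9), $x\sim y$. ∎

### B. Proof of Corollary 1

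The analytic continuation just used extends the hypothesis to all maps with values in the complex Lie algebra $\mathfrak g+i\mathfrak g$. This algebra contains $\mathfrak g$, so it is not solvable.

We use standard facts from [21]. By Levi's theorem, a complex Lie algebra that is not solvable contains a nonzero semisimple subalgebra, and hence a copy of $\mathfrak{sl}_2(\mathbb C)$. Since $SL_2(\mathbb C)$ is simply connected, the embedding $\varphi:\mathfrak{sl}_2(\mathbb C)\to\mathfrak g+i\mathfrak g$ integrates to a representation $\Pi$ of this group. Its kernel is discrete and normal, so it is contained in $\{\pm I\}$.

For $A$ with values in $\mathfrak{sl}_2(\mathbb C)$ we have $M_{\varphi\circ A}=\Pi\circ M_A$. This is immediate for polygons and extends to all inputs by (2). It follows that $\hat x_P(z)=\pm\hat y_P(z)$ for all $P$ and $z$. The sign is continuous in $z$ and positive at $z=0$, so it is always positive. Theorem 1 gives $x\sim y$. ∎

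### C. Proof of Theorem 2

Almost surely, the samples $(A_j,h_j)$ are dense in the support of their distribution. This support has positive Lebesgue measure. Fix such a sample.

Suppose that $\Phi_N(x)=\Phi_N(y)$ for all $N$. The real analytic map
$$(A,h)\mapsto\big(M_A(x)-M_A(y)\big)h$$
vanishes on the samples, and hence on the support. A real analytic map on a vector space that vanishes on a set of positive measure vanishes identically. Corollary 1 gives $x\sim y$.

Now fix $R$, $f$ and $\varepsilon$. The sets
$$Z_N=\{(x,y)\in K_R^2:\ \Phi_N(x)=\Phi_N(y),\ |f(x)-f(y)|\geq\varepsilon\}$$
are compact and decreasing, and we have just shown that their intersection is empty. Hence some $Z_N$ is empty. Lemma 6 supplies the readout. ∎

### D. Proof of Theorem 3

Rescale the inputs so that $R=1/2$. This replaces $\Lambda$ by $\lambda=2\Lambda R$. Set
$$k=\lfloor512d^3/\varepsilon^3\rfloor+1,\qquad n=14k,\qquad q=\frac1{32n^3},\qquad\rho=q^{-4n^3}.$$
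Take a $1/(2k)$-net of $\mathcal Q$ in the Frobenius norm. By a volume bound, it can be chosen inside $\mathcal Q$ with at most $(5k)^{3d}$ points. Take also any $8\rho$ distinct frequencies $\omega_j\in[-1,1]$.

For each net point $P$ and each $j$, the layer has the block $v\mapsto i\omega_j\sigma(Pv)$ with initial vector $e_1$. The logarithm of the number of blocks is $O(k^3\log k)$, which is at most $C(d/\varepsilon)^{10}$.

Suppose that $x$ and $y$ have the same final state, and form the 1-Lipschitz path $\gamma$ of (9). By Lemma 5, some element of $\mathcal Q$ is $(1/k,\varepsilon)$-faithful for $\gamma$. All increments of $\gamma$ have norm at most one, so a nearest net point $P$ is $(1/(2k),\varepsilon)$-faithful. Note that $1/(2k)=7/n$. We apply Lemmas 1 and 2 to $P\gamma$.

*Step 1: the response is bounded on a large disc.* A matrix in $SU(2)$ is determined by its first column. Hence $G_1(\omega_j)=I$ for all $j$. By (4), $\|G_1(z)-I\|\leq2e^{8\rho}$ on $|z|=8\rho$. The maximum principle, applied to $(G_1(z)-I)/\prod_j(z-\omega_j)$, gives for $|z|\leq\rho$
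$$\|G_1(z)-I\|\leq2e^{8\rho}\Big(\frac{\rho+1}{8\rho-1}\Big)^{8\rho}\leq2\Big(\frac{2e}{7}\Big)^{8\rho}\leq2.$$
Thus $u_{0,1}(z)\leq\log3$ on this disc.

*Step 2: choice of one complex frequency.* Let $S(r)$ be the sum of $m_{s,t}(r)$ over all pairs $s<t$ in the grid $\{0,1/n,\dots,1\}$. This function is nondecreasing with values in $[0,n^2]$. Hence some $r\in\{q^{-1},q^{-2},\dots,q^{-4n^3}\}$ satisfies
$$S(r/q)-S(r)\leq\frac1{4n}.$$
For $z=re^{i\theta}$, consider the sum over the same pairs
$$E(\theta)=\sum_{s<t}\Big(\kappa(q)\,m_{s,t}(r/q)-\frac{u_{s,t}(z)}{\operatorname{Im}z}\Big).$$
Each term is nonnegative by (7). Since $\kappa(q)\leq1+8q$,
$$\int E\,d\nu=\kappa(q)S(r/q)-S(r)\leq8qn^2+\frac1{4n}=\frac1{2n}.$$
By Markov's inequality, $E\leq1/n$ on a set of $\nu$-measure at least $1/2$. The set where $\sin\theta<1/2$ has measure at most $1/6$. We can therefore fix $z$ with $E(\theta)\leq1/n$ and $\operatorname{Im}z\geq r/2\geq16n^3$.

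*Step 3: a height function.* The pseudometric $D(s,t)=u_{s,t}(z)/\operatorname{Im}z$ has defect $1/n^2$ and satisfies $D(s,t)\leq|t-s|$. Step 1 gives $D(0,1)\leq1/n$. By Step 2 and (6), we have $|P(\gamma_t-\gamma_s)|\leq D(s,t)+1/n$ on the grid. Rounding extends this to all times, with $3/n$ in place of $1/n$. With $H=D(0,\cdot)$, Lemma 3 now yields
$$|P(\gamma_t-\gamma_s)|\leq H(s)+H(t)-2\min_{[s,t]}H+\frac5n.$$

The function $\tilde H=\max\{H-1/n,0\}$ vanishes at $0$ and $1$, and $0\leq H-\tilde H\leq1/n$. Times matched by $\tilde H$ therefore satisfy $|P(\gamma_t-\gamma_s)|\leq7/n$. Faithfulness gives $|\gamma_t-\gamma_s|\leq\varepsilon$. By Lemma 4 and unitarity,
$$|f(x)-f(y)|\leq\|M_B(\gamma)-I\|\leq(2\lambda+9\lambda^2)\varepsilon.$$
In the original scale, the right side is strictly less than $40\varepsilon(\Lambda R+\Lambda^2R^2)$. Lemma 6 completes the proof. ∎

### E. Proof of Theorem 4

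By Lie's theorem [21], there is a basis of $\mathbb C^b$ in which all elements of $\mathfrak g$ are upper triangular. The invertible affine maps of $\mathbb C^b$ with upper triangular linear part form a solvable group $\mathcal T$. Let $c$ be its derived length.

Let $F$ be the free group on two generators, and let $F^{(j)}$ be its derived series. Fix $\delta>0$ and any gated network of depth $L$. Regard $x_t$ as part of the state, and allow arbitrary initial states. Each layer solves a linear equation once the earlier layers are known, so solutions exist and are unique. Driving the network along the segments $\delta e_1$ and $\delta e_2$ defines two bijections of the state space, whose inverses are given by the opposite segments. This is an action of $F$.

The subgroup $F^{(1)}$ fixes the coordinate $x$. Suppose that a subgroup $\Gamma$ fixes $x$ and the first $\ell-1$ layers, whatever their initial values. For each choice of these values, $\Gamma$ acts on each block of layer $\ell$ through a homomorphism into $\mathcal T$. Hence $\Gamma^{(c)}$ also fixes layer $\ell$. By induction, $F^{(1+cL)}$ acts trivially.

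The derived series of $F$ never reaches the trivial group, so we can choose a nontrivial word $w\in F^{(1+cL)}$. Let $x^w$ be the corresponding polygon with step $\delta$. Every network of depth $L$ has the same output on $x^w$ as on the constant path.

Now take $A(v)=\begin{pmatrix}0&v_1\\v_2&0\end{pmatrix}$. Then $M_A(x^w)$ is the word $w$ evaluated at
$$\begin{pmatrix}1&\delta\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\delta&1\end{pmatrix}.$$
For $\delta=2$ these matrices freely generate a free group [22]. Thus $M_A(x^w)-I$ is a nonzero matrix polynomial in $\delta$. Choose $\delta$ so that this polynomial does not vanish and $x^w\in\mathcal X_R$.

Let $f=\phi\circ M_A$, where $\phi$ is continuous with values in $[-1,1]$, $\phi(I)=1$ and $\phi(M_A(x^w))=-1$. Every network errs by at least $1$ on one of the two inputs. ∎

To justify Remark 3, traverse $x^w$ during $[0,\eta]$ and then stay at rest. This does not change $f$. Rescale the two phases to fixed time intervals. The coefficients of the equations then depend continuously on $\eta\geq0$, and so do their solutions, layer by layer. At $\eta=0$ the clock is frozen during the first phase, which therefore acts trivially. As $\eta\downarrow0$, the final state thus converges to that of the constant input with its clock, and the lower bound persists for continuous readouts.

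### F. Proof of Theorem 5

A complex block of size $b$ is a real block of size $2b$. Moreover,
$$M_{A\otimes I+I\otimes A'}=M_A\otimes M_{A'}.$$
Every monomial of degree at most $p$ in the state is therefore a linear function of a single transition of size at most $n=(2b)^p$.

The Amitsur–Levitzki theorem [9] states that square matrices of a common size at most $n$ satisfy
$$\sum_{\pi\in S_{2n}}\operatorname{sgn}(\pi)\,X_{\pi(2n)}\cdots X_{\pi(1)}=0.$$
Let $v_j=\delta(e_1+je_2)$ for $1\leq j\leq2n$, where $\delta>0$ is small enough that $\sum_j|v_j|\leq R$. Let $x^\pi$ be the polygon with increments $v_{\pi(1)},\dots,v_{\pi(2n)}$. Applying the identity to each monomial shows that every model $g$ in the statement satisfies
$$\sum_\pi\operatorname{sgn}(\pi)\,g(x^\pi)=0. \tag{10}$$

Take $A(v)=\begin{pmatrix}\beta\langle v,e_1\rangle&\langle v,e_2\rangle\\0&0\end{pmatrix}$ with $e^{\beta\delta}=2n+1$. The upper right entry of $M_A(x^\pi)$ is
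$$\frac{2n}{\beta}\sum_{j=1}^{2n}(2n+1)^{2n-j}\pi(j).$$
These numbers are distinct, by uniqueness of expansions in base $2n+1$. A continuous function of this entry therefore gives an admissible $f$ with values in $[-1,1]$ and $f(x^\pi)=\operatorname{sgn}(\pi)$. If the error of $g$ were less than $1$, every term in (10) would be positive, which is impossible. ∎
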